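# Sharp Competitive Ratios for File-Bundle Caching, with Applications to Distributed Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In file-bundle caching, each query names $l$ pages and costs one unit unless all of them are cached. An online cache of size $k$ is compared with an offline cache of size $h$. Put $X=\frac{k}{k-h+l}$. Qin and Etesami bounded the randomized competitive ratio from above by roughly $2l\ln\frac{k}{k-h}$ and from below by roughly $l(\ln X-\ln\ln X)$. We show that, for all $l\le h\le k$, the optimal ratio lies between $l(\ln X-1.7)$ and $l(\ln X+1)$. We also find the optimal deterministic ratio exactly.

Our algorithm extends to $m$ caches, one of which must hold the whole query. If $m\le l$, $m\to\infty$ and $m=X^{o(1)}$, the optimal randomized ratio is $(1+o(1))\,l\ln X/\ln m$. For $l+1$ caches and $h=k\ge l^2$, the optimal deterministic ratio is $\Theta(l\ln\ln l)$. The previous bounds for $l+1$ caches were $l^2+l$ deterministically and $O(l\ln l)$ with randomization.

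## 1 Introduction

A cache keeps a few pages close at hand and pays whenever a request needs a page that it lacks. In many data-analysis workloads, a task needs several files at once and cannot start until all of them are present. Qin and Etesami [9] gave a competitive analysis of this *file-bundle caching* problem, in which a query has $l$ pages and a miss costs one unit however many pages are absent. They also introduced a distributed version, in which a query is a hit if one of $m$ caches contains it.

Their main theorem concerns an online cache of size $k$ and an offline cache of size $h$. When $\frac{k}{k-h}\ge e$, it places the optimal randomized ratio between

$$l\Big(\ln\tfrac{k+1}{k-h+l+1}-\ln\ln\tfrac{k+1}{k-h+l+1}-2\Big)+1\quad\text{and}\quad 2l\Big(\ln\tfrac{k}{k-h}-\ln\ln\tfrac{k}{k-h}+\tfrac12\Big).$$

The bounds differ both by a factor of two and in the argument of the logarithm. The second difference can dominate: for $h=k-1$ and $l\approx k/\ln k$, they are about $l\ln\ln k$ and $2l\ln k$. In this paper we determine the ratio to within an additive $2.7\,l$ for all parameters. We then study how much additional caches help.

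### 1.1 Related Work

For $l=1$, Sleator and Tarjan [10] showed that the optimal deterministic ratio is $\frac{k}{k-h+1}$. For $h=k$, Fiat et al. [5] proved that the marking algorithm is $2H_k$-competitive and that $H_k$ is a lower bound, where $H_k$ is the $k$-th harmonic number. The partitioning algorithm of McGeoch and Sleator [8] attains $H_k$, as does an algorithm of Achlioptas, Chrobak and Noga [1]. Young [12] determined the randomized ratio for $h<k$ to within a factor of about two. Bansal, Buchbinder and Naor [2] obtained $O(\log\frac{k}{k-h+1})$ for weighted pages.

The closest work is [9], which adapts Young's arguments to bundles. It also simulates one large *virtual* cache by several real ones using covering families. It leaves open both lower bounds and better algorithms for the distributed problem, and we know of no later improvement of its bounds. Other models with grouped requests charge per block of a fixed partition [3], charge per page [7], or match parallel requests to caches [11].

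We borrow several ideas. The nested layers and cascading random repair in Section 4.1 come from [8], and for $l=1$ our upper bound is a mild extension of that work. The new ingredients are a rule that opens layers in batches, so that each batch is charged to one offline *query*, and a way to share a batch among several caches. Our lower bounds build on Young's rounds of fresh pages [12] and the padding of queries in [9]. Section 5 uses the virtual cache of [9].

### 1.2 Contributions and Organization

Section 2 defines the problem. Section 3 shows that least recently used (LRU) is an optimal deterministic algorithm and computes its ratio. Let $R_m$ denote the optimal randomized ratio with $m$ caches, and let $X=\frac{k}{k-h+l}$. Section 4 proves our main result.

1. For all $l\le h\le k$,
$$l(\ln X-1-\ln 2)\le R_1\le l(1+H_k-H_{k-h+l})\le l(\ln X+1).$$
Moreover, $R_1=1+\Theta(l\ln X)$ uniformly in the parameters.

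Section 5 treats distributed caching.

2. With $l+1$ caches and $h=k$, there is a deterministic $O(l\ln\ln l)$-competitive algorithm. If $k\ge l^2$, no deterministic algorithm has a ratio of smaller order.
3. If $m\le l$, $m\to\infty$ and $m=X^{o(1)}$, then $R_m=(1+o(1))\,l\ln X/\ln m$.
4. If $h=k\ge l^2$, then $R_m=\Theta\big(\frac{l\ln k}{1+\ln m}\big)$ for $m\le l$, and $R_m=\Theta(l)$ for $l^{1+\varepsilon}\le m\le l^C$, where $\varepsilon,C>0$ are fixed.

Section 6 lists the remaining gaps. Two standard facts on hitting sets are proved in Appendix I.

## 2 Problem Formulation

### 2.1 Single-cache file-bundle caching problem

Fix integers $1\le l\le h\le k$, and write
$$d=k-h,\qquad X=\frac{k}{d+l}.$$
Queries $Q_1,Q_2,\dots$ are sets of $l$ distinct pages from an unlimited supply. A query is a *hit* if the cache contains it, and then the cache does not change. Otherwise it is a *miss* and costs one. The cache must then load the absent pages and evict equally many pages outside the query.

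The online cache has size $k$, and the algorithm chooses its initial content. The optimal offline algorithm OPT follows the same update rule with a cache of size $h$. An algorithm is $r$-competitive if $\mathbb E[\mathrm{ALG}(\sigma)]\le r\cdot\mathrm{OPT}(\sigma)+c$ for every fixed sequence $\sigma$, where $c$ does not depend on $\sigma$.

Let $\mathrm{OPT}(s,t]$ count the misses of OPT on $Q_{s+1},\dots,Q_t$. OPT holds $Q_s$ after time $s$ and loads at most $l$ pages per miss. Hence

$$|Q_s\cup\dots\cup Q_t|\le h+l\cdot \mathrm{OPT}(s,t].\tag{1}$$

A *fresh query* consists of $l$ pages that have never been requested or cached. In Sections 3 and 4, we designate $l-1$ pages of the latest fresh query as *padding*. To *probe* any other page is to issue the query made of that page and the padding.

### 2.2 Distributed file-bundle caching problem

Here the online algorithm has $m$ caches of size $k$, and a query is a hit if some cache contains it. Nothing changes on a hit. On a miss, each cache may load only pages of the query, and afterwards some cache must contain the whole query. In particular, caches cannot copy other pages from each other. The algorithms of [9] can be run under this rule.

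The benchmark is still a single offline cache of size $h$; the case studied in [9] is $h=k$. We write $R_m$ for the infimum of the competitive ratios of randomized algorithms.

## 3 Competitive Ratio Analysis of the LRU Algorithm

For $h=k$, the deterministic ratio was placed between $k-l+1$ and $k$ in [9]. It can be found exactly for every $h$.

**Theorem 3.1.** *Let $g=\lceil (d+1)/l\rceil$. With one cache, LRU is $\big(1+\frac{h-l}{g}\big)$-competitive, and no deterministic algorithm has a smaller ratio.*

*Proof.* Split the sequence greedily into maximal phases with at most $k$ distinct pages. Let $s<s'$ be the starting times of consecutive phases. By (1), $\mathrm{OPT}(s,s']\ge g$.

Suppose that LRU misses at a time $t\in(s,s']$ at which OPT hits. LRU holds $Q_s\cup\dots\cup Q_{t-1}$, so $Q_t$ has a page outside this union. That page is one of the $h-l$ pages outside $Q_s$ that OPT held after time $s$, and each such page plays this role at most once. Thus LRU pays at most $\mathrm{OPT}(s,s']+h-l$ in $(s,s']$. Summing gives the upper bound, since the last phase costs at most $k$.

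For the lower bound, repeat the following round. Issue $g$ fresh queries. Their pages and the $h$ pages held offline at the start of the round form more than $k$ candidates. Then, $h-l$ times, probe a candidate that the online cache lacks. The online cost is $g+h-l$. The offline algorithm keeps the pages that will be probed and passes the fresh queries through its other $l$ slots, so it pays $g$. ∎

## 4 Generalized $(h,k)$-Paging Problem

We first give the algorithm and then a lower bound that matches it up to an additive $O(l)$.

### 4.1 Batched Partitioning Algorithm

We describe the algorithm for $m$ caches, since Section 5 needs this form and the proof is the same. Its parameters are an integer $b\ge l$ and sets of *colors* $A_1,\dots,A_m\subseteq\{1,\dots,b\}$, each of size at least $l$. Let $\tau$ be the smallest size of a *hitting set*, that is, a set that meets every $A_c$. For one cache, take $b=l$ and $A_1=\{1,\dots,l\}$, so that $\tau=1$.

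The algorithm keeps records of *items*. An item is either a dummy or a copy of a page. There is a chain of sets of items
$$U_0\subseteq U_1\subseteq\dots\subseteq U_n,$$
called *layers*. Initially $n=0$, and the only items are $d$ dummies, which form $U_0$.

Layer $i$ is *tight* if $|U_i|=d+ib$. Throughout, $j$ denotes the current largest index of a tight layer. Items of $U_j$ are *dead*, and all other items are *live*. Let $S$ be the set of pages that have a live copy.

Each layer $i\ge1$ owns $b$ *tokens*, one of each color. They occupy a set of $b$ items
$$T_i\subseteq V_i:=U_i\setminus(T_1\cup\dots\cup T_{i-1}).$$
The *target* $D_c$ of cache $c$ is the set of pages of $S$ whose live copy carries no token with a color in $A_c$.

**Algorithm 1 (Batched Partitioning).** On query $Q_t$:

1. Process the pages $p\in Q_t$ one at a time.
   - If $p\notin S$, create a new copy of $p$ that belongs to no layer.
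   - Otherwise let $x$ be the live copy of $p$, and set $y=x$. Go through the layers $i$ that contain $x$ in increasing order. If $y\in T_i$, move the token of layer $i$ from $y$ to a uniformly random $y'\in V_i\setminus T_i$, and set $y=y'$. Here $V_i$ and $T_i$ have their values from before $p$ was processed. Finally, delete $x$ from all layers.
2. If $|S|>h+(n-j)l$, open a layer $U_{n+1}$ consisting of all items except the live copies of the pages of $Q_t$. If its size is below $d+(n+1)b$, add new dummies to reach that size. Put its tokens on a uniformly random $b$-subset of $V_{n+1}$, and increase $n$.
3. If $Q_t$ is a miss, load it into every cache $c$, evicting only pages outside $D_c$.

Steps 1 and 2 change only the records, and they are performed on hits as well. The layers, $S$ and $j$ depend only on the query sequence, not on the random choices.

**Lemma 4.1.** *The algorithm is well defined. After each query, $Q_t\subseteq D_c$ and $|D_c|\le k$ for every $c$. At the end, $n\le\mathrm{OPT}(\sigma)$, and at most $h+nb$ copies have been created.*

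*Proof.* A live item lies only in layers that are not tight. Therefore $|U_i|\ge d+ib$ always holds, and a tight layer never changes. A layer containing $x$ has $|V_i|=|U_i|-(i-1)b>b$, so $y'$ exists. Dummies are added only to a layer that becomes tight, so all dummies are dead. Each page has at most one live copy, so there are exactly $|S|$ live items.

When Step 1 reaches layer $i$, the set $V_i$ loses exactly the current item $y$. This is clear for the first layer containing $x$. It passes to the next layer because
$$V_{i+1}=(V_i\setminus T_i)\cup(U_{i+1}\setminus U_i).$$
Hence the condition $T_i\subseteq V_i$ is preserved.

We next show that, after each query,

$$|S|\le h+(n-j)l.\tag{2}$$

Step 1 creates at most $l$ copies. When $j$ increases to $j'$, exactly $(j'-j)b$ live items die, so $|S|-(n-j)l$ does not increase. Thus (2) is violated by at most $l$ after Step 1. If Step 2 opens a layer that is not tight, the right side grows by $l$. If it opens a tight layer, then $S=Q_t$. In both cases (2) is restored.

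The live copies of the pages of $Q_t$ now lie in no layer, so $Q_t\subseteq D_c$. The tokens of the first $j$ layers occupy $jb$ of the $d+jb$ dead items. Hence at most $d$ other tokens lie on dead items. At least $(n-j)l-d$ live items therefore carry a color of $A_c$, and (2) gives $|D_c|\le h+d=k$. This makes Step 3 possible. The number of copies created is at most $jb+|S|\le h+nb$.

Finally, let $t_i$ be the time at which layer $i$ is opened, with $t_0=1$. A copy whose page has not been requested at time $t_j$ or later lies in $U_j$. So when layer $n+1$ is about to be opened, we have $S\subseteq Q_{t_j}\cup\dots\cup Q_{t_{n+1}}$ and $|S|>h+(n-j)l$. By (1),
$$\mathrm{OPT}(t_j,t_{n+1}]\ge n+1-j.$$
Strong induction now gives $\mathrm{OPT}(t_0,t_i]\ge i$ for every $i$. ∎

**Lemma 4.2.** *The tokens of any one layer make at most $b(H_k-H_{d+l})$ moves in total, in expectation.*

*Proof.* We claim that, given $T_1,\dots,T_{i-1}$, the set $T_i$ is always a uniformly random $b$-subset of $V_i$. This holds when the layer is opened.

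Consider the deletion of an item from $U_i$. Condition on the old sets $T_1,\dots,T_{i-1}$ and on the random choices made in those layers during this deletion. These determine $V_i$ and the item $y$ that it loses, and the old $T_i$ is still uniform. By symmetry, the new $T_i$ is uniform in $V_i\setminus\{y\}$. That set is determined by the new $T_1,\dots,T_{i-1}$, so the claim persists. The same conditioning shows that a token of layer $i$ moves with probability $b/|V_i|$.

A layer that is tight when opened never moves a token. Any other layer $n+1$ starts with
$$|V_{n+1}|=d+jb+|S|-l-nb\le d+h=k,$$
because $|S|\le h+(n-j+1)l$ after Step 1 and $b\ge l$. Each deletion lowers this size by one, and it never falls below $d+b$. The expected number of moves is therefore at most $\sum_{v=d+b+1}^k b/v\le b(H_k-H_{d+l})$. ∎

**Theorem 4.3.** *Algorithm 1 has competitive ratio at most $b+\frac b\tau(H_k-H_{d+l})$. In particular, for all $l\le h\le k$,*
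$$R_1\le l(1+H_k-H_{k-h+l})\le l(1+\ln X).$$

*Proof.* An *event of page $p$* is the creation of a copy of $p$, or the move of a token away from a copy of $p$. At each miss, after Steps 1 and 2, we *settle* all unsettled events of the pages in the query.

Suppose that $Q_t$ is a miss and that cache $c$ lacks $p\in Q_t$. If $p$ was in no earlier missed query, the creation of its first copy is unsettled. Otherwise, cache $c$ held $p$ after the last such query and evicted it later, at a moment when $p\notin D_c$. Now $p\in D_c$. So since that moment, either a copy of $p$ was created or a token with a color in $A_c$ left its copy. This event is unsettled.

The argument applies to every cache $c$. Each miss therefore settles either a creation or a collection of moves whose colors form a hitting set. Consequently,
$$\mathrm{ALG}(\sigma)\le\#\text{creations}+\#\text{moves}/\tau.$$
Lemmas 4.1 and 4.2 complete the proof. ∎

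### 4.2 A Lower Bound for the Competitive Ratio

The adversaries of [9, 12] pay to overcome the $d$ extra slots in every round, which costs them the $\ln\ln$ term. We avoid this loss by letting many rounds overlap.

**Theorem 4.4.** *For all $l\le h\le k$, we have $R_1\ge l(\ln X-1-\ln2)$. If $h=k$, then $R_1\ge1+l(H_k-H_l)$.*

*Proof.* Fix integers $a>l$ and $g\ge1$, and put $L=H_a-H_l$ and $\Delta=L/g$. Assume that

$$(a-l)(1+g/L)\le h-l,\qquad\text{or that } g=1\text{ and }a\le h.\tag{3}$$

We will prove

$$R_1\ge1+(l-d/g)L.\tag{4}$$

*The sequence.* We generate a random sequence using an auxiliary continuous time. The adversary maintains a *pool* and several disjoint *groups* of pages. Initially the pool consists of the $h$ pages of the offline cache.

A group starts with $a$ pages. When it has $u>l$ pages, it waits for time $1/u$. Then a uniformly random page of the group is probed and transferred to the pool. At age $L$ the group has $l$ pages, and it is discarded.

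An *event time* is a multiple of $\Delta$ or the end of a wait. At each event time, the adversary does the following, skipping (i) and (ii) at time $0$.

- (i) Probe every non-padding page of the pool.
- (ii) Make the group probes that are due, and discard a group of age $L$ if there is one.
- (iii) At a multiple of $\Delta$, form a new group from $a$ pages of the pool. Then issue a fresh query and add its pages to the pool.

*Offline cost.* The offline cache holds the pool together with all but $l$ pages of each group. The omitted pages are those that will eventually be discarded. This set changes only in (iii), where it loses $l$ pages and gains the fresh query. It therefore has size $h$, and the offline cost is one per period $\Delta$.

We must check that (iii) is possible. Let $u(x)$ be the size of a group at age $x$. This function is nonincreasing, and $\int_0^Lu(x)\,dx=a-l$. Just before (iii), the pool has size at least
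$$h-\sum_{i=1}^{g-1}\big(u(i\Delta)-l\big).$$
This equals $h$ if $g=1$, and it is always at least $h-(a-l)/\Delta$. By (3), it is at least $a$.

*Online cost.* At a time $x$ between event times, let $z_0(x)$ count the pool pages absent from the online cache. Let $z_G(x)$ count the absent pages of group $G$. For $x>L$, the pool and the groups contain $h+gl$ pages, so
$$z_0(x)+\sum_Gz_G(x)\ge gl-d.$$

Consecutive event times are less than one unit apart, and the padding is always cached. Step (i) therefore causes at least $\int z_0(x)\,dx$ misses, where the integral runs from the previous event time.

During a wait of group $G$, none of its pages is requested, so none can be loaded. If $z$ of its $u$ pages are absent just before its probe, then $z\ge z_G(x)$ throughout the wait. Given the past, the probe misses with probability $z/u$, which is at least the integral of $z_G$ over the wait.

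Fresh queries also miss. The expected online cost up to time $T$ is thus at least $T/\Delta+(gl-d)T-O(1)$, where the constant is independent of $T$. Comparing with the offline cost $T/\Delta+O(1)$ proves (4).

*Parameters.* If $h=k>l$, take $g=1$ and $a=k$ to obtain the second claim. If $h=k=l$, that claim is the trivial bound $R_1\ge1$.

In general, take $a=l+\lfloor l(h-l)/(d+2l)\rfloor$ and $L=H_a-H_l$. We claim that $R_1\ge1+l(L-1)$. This is trivial if $L<1$. Otherwise take $g=\lfloor dL/l\rfloor+1$. Then $1+g/L\le(d+2l)/l$, so (3) holds. Since $dL/g\le l$, the claim follows from (4).

Finally, $a+1\ge l(k+l)/(d+2l)\ge lX/2$. Hence
$$lL\ge l\ln\frac{a+1}{l+1}\ge l\ln\frac X2-1,$$
which gives the theorem. ∎

For bounded $X$, the next statement is more informative.

**Corollary 4.5.** *For all $l\le h\le k$, we have $R_1=1+\Theta(l\ln X)$, with absolute constants.*

*Proof.* For $X\ge e^4$, use Theorems 4.3 and 4.4. Suppose $X<e^4$, and let $g=\lceil(d+1)/l\rceil$. Then $(d+l)/2\le gl\le d+l$, so Theorem 3.1 gives $R_1-1\le2l(X-1)$.

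For the lower bound, use the rounds of Theorem 3.1 with $2g$ fresh queries. Choose each of the $h-l$ probes independently and uniformly among the non-padding candidates. There are at most $h+2gl\le3k$ candidates, and at least $2gl-d\ge gl$ of them are absent. The offline cost is $2g$, so
$$R_1-1\ge\frac{l(h-l)}{6k}=\frac l6\Big(1-\frac1X\Big).$$
Both bounds are $\Theta(l\ln X)$ for $1\le X<e^4$. ∎

## 5 Distributed File-Bundle Caching

We begin with $m=l+1$ caches and then let $m$ vary. Throughout this section,
$$z=\lfloor k/l\rfloor,\qquad k'=k+z,\qquad f(x)=x\big(2+\ln(m/x)\big).$$
The function $f$ increases on $[1,m]$. For $x$ in this range, Lemma A.1 shows that at most $m$ sets of density at least $1/x$ have a hitting set of size at most $f(x)$.

### 5.1 Competitive Distributed Algorithms with $l+1$ Caches

Let $h=k$ and $m=l+1$. The ratios obtained in [9] are $l^2+l$ deterministically and $O(l\ln l)$ with randomization. A deterministic algorithm improves the order of both.

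**Theorem 5.1.** *For $h=k\ge l\ge16$ and $m=l+1$, there is a deterministic $O(l\ln\ln l)$-competitive algorithm.*

**Theorem 5.2.** *For $h=k\ge l^2$, $m=l+1$ and all sufficiently large $l$, every deterministic algorithm has ratio $\Omega(l\ln\ln l)$.*

Let $J=\lfloor\log_{16}m\rfloor$, and let $q_j=\lfloor m/16^j\rfloor$ for $0\le j\le J$. We form *teams* $j=1,\dots,J$ of caches. Team $j$ has $q_j$ *rows*, and each row has $2j$ colors of its own. For each $j$-subset of these colors, the row has $j$ caches that *reject* the colors in that subset. Team $j$ uses $q_j\,j\binom{2j}j\le q_j8^j\le m/2^j$ caches, so the teams can be chosen disjoint.

The algorithm ignores hits. It splits the missed queries greedily into maximal phases with at most $k'$ distinct pages. Let $M$ be the set of pages seen so far in the current phase. Let $U$ be the set of pages of the previous phase that are not in $M$. Each cache holds a *target* set and evicts only pages outside it.

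**Algorithm 2 (Multiscale Marking).** After a miss, update $M$ and $U$ and set the targets as follows. All paint is removed when a phase begins.

- **If $|M|\le k$,** let $w=\max\{0,|M|+|U|-k\}$.
  - Each team $j$ keeps $\lceil w/j\rceil$ pages of $U$ painted with each of its colors, and gives each page at most one color. A page keeps its color while it is in $U$. The team paints further pages as needed.
  - The target of a cache in the team is $M\cup U$, less the pages with a color it rejects, and less the pages of $U$ that its target omitted at the end of the previous phase.
  - If $U$ has too few pages to paint, the team *retires* for the rest of the phase. Caches in retired teams or in no team have target $M$.
- **If $|M|>k$,** each target is $M$ with $|M|-k$ pages omitted. The omitted sets are pairwise disjoint and only grow during the phase.

The second case is the virtual cache of [9]. It is feasible because $(l+1)(|M|-k)\le|M|$ when $|M|\le k'$. Every $l$-subset of $M$ avoids one of the $l+1$ omitted sets.

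In both cases, each target has at most $k$ pages and gains only pages of the current query. Every $l$-subset of $M$ lies in some target. At the end of a phase, each page of $M$ is omitted by at most one target.

**Lemma 5.3.** *Suppose that $|M|\le k$, that team $j$ has not retired, and that the next missed query satisfies $Q\subseteq M\cup U$. Then $|Q\cap U|\ge jq_j/2$.*

*Proof.* Consider a row of the team. If $Q$ has at most $j$ pages with colors of this row, then some $j$-subset of the row's colors does not occur in $Q$. Each of the $j$ caches rejecting that subset still lacks a page of $Q$. This must be a page of $U$ that its target omitted at the end of the previous phase, and these $j$ pages are distinct.

Every row thus accounts for at least $j$ pages of $Q\cap U$. A page is counted at most once through its color and at most once through an earlier omission. ∎

***Proof of Theorem 5.1.*** Let $P_i$ be the page set of phase $i$. The first phase costs at most $k'$. For $i\ge2$, put $\beta=|P_{i-1}\cup P_i|-k+l$. Maximality of phase $i-1$ gives $|P_{i-1}|>k'-l$ and $\beta>z+l$.

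At most $|P_i\setminus P_{i-1}|\le\beta$ misses bring a page outside $P_{i-1}$ into $M$. These include the first miss of the phase. At most $z\le\beta$ misses arrive while $|M|>k$, since each enlarges $M$. Every other miss satisfies $Q\subseteq M\cup U$ and removes at least one page from $U$. We classify these by the size of $U$ on arrival, noting that $|U|\le k'<m(z+1)\le q_0\beta$.

Suppose that $2q_j\beta\le|U|<2q_{j-1}\beta$ for some $1\le j\le J$. Team $j$ never needs more than $2jq_j\lceil w/j\rceil\le2q_j\beta$ pages, and $U$ only shrinks, so the team has not retired. By Lemma 5.3 and $q_{j-1}\le32q_j$, the number of such misses is at most
$$\frac{2q_{j-1}\beta}{jq_j/2}\le\frac{128\beta}{j}.$$
At most $2q_J\beta\le30\beta$ further misses have $|U|<2q_J\beta$. The phase therefore costs at most $(32+128H_J)\beta$.

Let $o_i$ count the misses of OPT in the time interval spanned by phases $i-1$ and $i$. By (1), $o_i\ge1$ and $\beta\le lo_i+l\le2lo_i$. Since $\sum_io_i\le2\,\mathrm{OPT}(\sigma)$, the ratio is at most $4l(32+128H_J)=O(l\ln\ln l)$. ∎

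***Proof of Theorem 5.2.*** Let $B$ be the least multiple of $l$ with $B\ge32k/m$. Since $k\ge l^2$, we have $B\le33k/l$.

A round begins with $B/l$ fresh queries. Let $M$ be their pages, and let $U$ be the $k$ pages held offline before the round. Pages will move from $U$ to $M$. Every online cache always lacks at least $B$ pages of $M\cup U$.

While $|U|\ge2B$, put $x=2|U|/B\in[4,m/16]$ and build a query as follows. Note that $|M|\le k$.

- For the caches that lack at least $B/2$ pages of $M$, take a hitting set of their absent pages in $M$. By Lemma A.1, it needs at most $f(m/16)\le l/2$ pages.
- Every other cache lacks at least $B/2$ pages of $U$. Take a hitting set of their absent pages in $U$, of size at most $f(x)\le l/2$.

Complete the union to $l$ pages from $M$. This query is a miss. Issue it, and move its pages in $U$ to $M$.

At least $B$ pages never leave $U$. The offline algorithm evicts $B$ of them during the fresh queries and pays $B/l$ for the round. If the round never ends, the ratio is infinite.

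Otherwise, each query lowers $x$ by at most $2f(x)/B\le1$. Since $f(y)\ge f(x)/2$ for $y\in[x-1,x]$, each query covers at most $4/B$ of the integral of $1/f$. The number of misses is therefore at least
$$\frac B4\int_4^{2k/B}\frac{dy}{f(y)}=\frac B4\ln\frac{2+\ln(m/4)}{2+\ln\big(mB/(2k)\big)}.$$
As $mB/(2k)\le33$, this is $\Omega(B\ln\ln l)$. Repeating the round proves the theorem. ∎

### 5.2 Generalization to an Arbitrary Number of Caches

Let $Y=X$ if $m\le l$, and let $Y=\min\{X,\,l/\ln m\}$ if $m>l$.

**Theorem 5.4.** *As $Y\to\infty$, uniformly in the other parameters,*
$$R_m\ge(1-o(1))\,\frac{l\ln Y}{1+\ln m}.$$

*Proof.* Put $\omega=\ln Y$ and $\eta=\omega^{-1/2}$. Let $B$ be the least multiple of $l$ with $B\ge\omega k/Y$. Since $k/Y\ge d+l$, for large $Y$ we have
$$d\le\eta B,\qquad B\le2\omega k/Y,\qquad h\ge k/2>B.$$

*The sequence.* A round begins with $B/l$ fresh queries, whose pages form $M$. Let $U$ be the $h$ pages held offline before the round. Give each page of $U$ an independent exponential clock of rate one. When a clock rings, move its page from $U$ to $M$ and query every $l$-subset of $M$.

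The round ends at the time $T$ when $|U|=B$. Thus
$$\mathbb ET=H_h-H_B\ge(1-o(1))\ln Y.$$
The offline algorithm pays $B/l$, by evicting the final set $U$ during the fresh queries.

*Trials.* We cut the round into consecutive *trials*, the first of which starts after the fresh queries. At the start of a trial, take a snapshot of the online caches. A cache in the snapshot is *weak* if it lacks at least $\eta B$ pages of $M$, and *strong* otherwise. A strong cache lacks at least $B-d-\eta B\ge B':=(1-2\eta)B$ pages of $U$.

The trial ends at the first ring by which every strong cache of the snapshot lacks a page that rang during the trial. It includes the queries issued at that ring. To define the last trial, let the clocks run beyond $T$. Given the past, the expected length of a trial is at most
$$\int_0^\infty\min\{1,me^{-B't}\}\,dt=\frac{1+\ln m}{B'}.$$
This also holds when there is no strong cache, since the trial then lasts for one ring and $|U|\ge B$. If $N$ trials start before time $T$, summing the conditional expectations gives
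$$\mathbb EN\ge\frac{B'\,\mathbb ET}{1+\ln m}.$$

*Most trials force a miss.* Call a trial *good* if, at its end, some $l$-subset of $M$ lies in no cache of the snapshot. If $m\le l$, every trial is good, because we can choose one absent page of $M$ for each cache.

Suppose that $m>l$. Then $h/B\le l/(\omega\ln m)$. Apply Lemma A.1 with $x=h/(\eta B)\le\eta l/\ln m$. It gives a set of $o(l)$ pages of $M$ that lies in no weak cache. The conditional probability that the trial lasts for more than $\lfloor l/2\rfloor$ rings is at most
$$m(1-B'/h)^{\lfloor l/2\rfloor}\le m\,e^{-\Omega(\omega\ln m)}=o(1).$$
Otherwise, those $o(l)$ pages and the pages that rang fit in one query, and the trial is good.

A good trial that ends by time $T$ contains a miss. Indeed, without a miss the caches would still equal the snapshot, and the query witnessing goodness would miss. Only the last trial can end after $T$, and the first fresh query compensates for it. The expected cost of the round is therefore at least $(1-o(1))\mathbb EN$. Dividing by $B/l$ and repeating the round proves the theorem. ∎

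The upper bounds come from suitable choices of the color sets in Algorithm 1.

**Theorem 5.5.** *Let $l\le h\le k$.*

*(a) If $m\le l$, $m\to\infty$ and $\ln m=o(\ln X)$, then $R_m=(1+o(1))\,l\ln X/\ln m$.*

*(b) If $m\le4^l$, then $R_m\le4l\big(1+\frac{\ln X}{\log_4(m+1)}\big)$.*

*(c) If $l<m\le4^l$ and $m'=\lfloor m/(l+1)\rfloor$, then $R_m\le4l\big(1+\frac{\ln(l+1)}{\log_4(m'+1)}\big)$.*

*Proof.* Suppose that we have at most $m$ subsets of size $r$ of a $qr$-element set, with no hitting set of size $r$. Replace each element by $\lceil l/r\rceil$ colors, and repeat sets if necessary to obtain $m$ of them. This gives parameters for Algorithm 1 with $b\le q(l+r)$ and $\tau\ge r+1$. By Theorem 4.3,

$$R_m\le q(l+r)\Big(1+\frac{\ln X}{r+1}\Big).\tag{5}$$

(a) Fix $q\ge4$. Lemma A.2 allows $r=\lfloor(q-3)\ln m\rfloor$, which is $o(l)$. Then (5) is at most $\big(\frac q{q-3}+o(1)\big)\,l\ln X/\ln m$. Since $q$ is arbitrary, the upper bound follows. Theorem 5.4 gives the lower bound.

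(b) For $m\le3$, use the one-cache bound of Theorem 4.3. Otherwise take $q=2$, $r=\lfloor\log_4m\rfloor\le l$, and all $r$-subsets of a $2r$-element set. Then $r+1\ge\log_4(m+1)$, and (5) applies.

(c) We use the reduction of [9]. In a virtual cache with $k'$ slots, fix $l+1$ disjoint sets of $z$ slots. Let $l+1$ real caches each mirror all slots outside one of these sets. Together they hit exactly the queries that the virtual cache hits. Pages stay in their slots, so the real caches load only queried pages.

In this way we simulate $m'$ caches of size $k'$, with any spare caches acting as duplicates. Since $k'/(k'-h+l)\le k'/(z+1)\le l+1$, the claim follows from (b). ∎

**Corollary 5.6.** *Let $h=k\ge l^2$. As $k\to\infty$, we have $R_m=\Theta\big(\frac{l\ln k}{1+\ln m}\big)$ uniformly for $m\le l$. For fixed $\varepsilon,C>0$ and $l\to\infty$, we have $R_m=\Theta(l)$ whenever $l^{1+\varepsilon}\le m\le l^C$.*

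*Proof.* Here $X=k/l\ge\max\{\sqrt k,l\}$. For $m\le l$, combine Theorems 5.4 and 5.5(b). In the second range, $Y=l/\ln m$, and $\ln Y$, $\ln m$ and $\ln(m'+1)$ are all $\Theta(\ln l)$. Combine Theorems 5.4 and 5.5(c). ∎

In particular, for $h=k$, a ratio independent of $k$ requires at least $l+1$ caches, even with randomization.

## 6 Conclusion

With one cache, the randomized competitive ratio of file-bundle caching is $l\ln\frac{k}{k-h+l}+O(l)$ for all $l\le h\le k$, and LRU is exactly optimal among deterministic algorithms. With $l+1$ caches and $h=k\ge l^2$, the deterministic ratio is $\Theta(l\ln\ln l)$.

Several gaps remain. For one cache and $h=k$, our randomized bounds differ by $l-1$. For $l+1$ caches and $h=k\ge l^2$, we know only that the randomized ratio lies between $(1-o(1))l$ and $O(l\ln\ln l)$. Our bounds also do not match when the number of caches is superpolynomial in $l$.

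## Appendix I: Auxiliary Lemmas

The first lemma is the usual greedy bound (see [6]). The second is the usual random construction of a covering family (see [4]).

**Lemma A.1.** *Let $1\le x\le m$. If each of at most $m$ sets contains at least a $1/x$ fraction of a finite nonempty ground set, then they have a hitting set of size at most $x(2+\ln(m/x))$.*

*Proof.* By averaging, some element meets at least a $1/x$ fraction of the sets not yet hit. After $\lceil x\ln(m/x)\rceil$ such choices, at most $x$ sets remain. Take one element from each. The total is at most $x\ln(m/x)+1+x$. ∎

**Lemma A.2.** *Fix an integer $q\ge4$, and let $r=\lfloor(q-3)\ln m\rfloor$. For all sufficiently large $m$, there are $m$ subsets of size $r$ of a $qr$-element set, not necessarily distinct, with no hitting set of size $r$.*

*Proof.* Choose the subsets independently and uniformly. Each avoids a given $r$-element set with probability at least
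$$\Big(1-\frac1{q-1}\Big)^r\ge e^{-r/(q-2)}\ge m^{-(q-3)/(q-2)}.$$
The probability that some $r$-element set meets all of them is therefore at most $2^{qr}\exp\big(-m^{1/(q-2)}\big)$. This is less than one for large $m$. ∎
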